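# Overlapping states and the universality of dissipative quantum reservoirs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spin networks with local losses can approximate any fading memory map, as shown by Sannia, Martínez-Peña, Soriano, Giorgi and Zambrini. We give a short, self-contained proof of this theorem. It rests on one fact: after any positive time, the range of the density matrix contains the vacuum. Applied to the reservoir, this fact gives the echo state and fading memory properties. Applied to the sum of the generator and its spin-flipped copy, it shows that the stationary state determines the input. No mixing time, spectral analysis or expansion in Pauli strings is needed, and the static Hamiltonian is arbitrary. One further lemma, also proved in full, gives the general universality criterion for Markovian reservoirs.

## 1 Introduction

Reservoir computing processes a time series by feeding it to a fixed dynamical system and training only the readout [1, 2]. In quantum reservoir computing (QRC) this system is quantum [3], and dissipation lets it forget the remote past. A class of reservoirs is universal if its outputs approximate every fading memory map. Following Boyd and Chua [4], universality is usually derived from the Stone-Weierstrass theorem, for classical [5] and quantum [6–9] systems alike. The work lies in showing that the dynamics forgets its initial state and still distinguishes its inputs.

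Sannia et al. [10] did this for a driven spin network with continuous dissipation (CD), and stated a criterion for general master equations. Their proof takes the uniqueness and attractivity of the stationary state from the literature. It then introduces a mixing time, invokes further results for the echo state and fading memory properties, and compares stationary states through their Pauli coefficients.

Several of these steps have since been revisited. Martínez-Peña and Ortega analyzed contractivity and input dependence in finite dimensions [11]. Closest to the present work, Song et al. [12] removed the mixing time when the stationary state has full rank, using known theorems on positivity-improving semigroups. They also extended the comparison of stationary states to XYZ Hamiltonians. Outside QRC, Schirmer and Wang [13] proved that a unique stationary state is attractive, and that local losses force uniqueness because the range of every stationary state contains the vacuum. Wolff, Malz and Trivedi [14] characterized, through invariant subspaces of the jump operators, the dissipators that are exponentially contractive under every drive.

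The aim of this work is to prove the theorem of Ref. [10] without relying on any of these results. We apply the vacuum argument of Ref. [13] to the evolving state, which gives contraction directly. A symmetrization then turns the comparison of stationary states into a second use of the same argument.

In Sec. 2 we define the reservoirs, in Sec. 3 we state the theorem, and in Sec. 4 we compare the proof with earlier ones. The complete proof is in Appendix A. Appendix B contains an extension that the theorem does not need.

## 2 Quantum reservoirs

All Hilbert spaces are finite-dimensional. By a generator we mean a map of the Gorini-Kossakowski-Lindblad-Sudarshan form [15]

$$
\mathcal L\rho=-i[H,\rho]+\sum_j\gamma_j\Big(L_j\rho L_j^\dagger-\tfrac12\{L_j^\dagger L_j,\rho\}\Big),\qquad \gamma_j>0. \tag{1}
$$

For $t\ge0$, the map $e^{t\mathcal L}$ is completely positive and trace preserving. A state $\omega$ is stationary if $\mathcal L\omega=0$.

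A reservoir assigns a generator $\mathcal L(a)$ to each input value $a\in[0,1]$. It is updated by $\rho_k=e^{t\mathcal L(s_k)}\rho_{k-1}$, where $s_k$ is the input at step $k$ and $t>0$ is the injection time. The CD model has $N$ qubits, with

$$
H(a)=H_0+h(a+1)S^x,\qquad S^x=\sum_{j=1}^N\sigma_j^x,\qquad L_j=\sigma_j^-\quad(j=1,\dots,N), \tag{2}
$$

and $h\neq0$. Reference [10] takes equal rates and $H_0=\sum_{i<j}J_{ij}\sigma_i^x\sigma_j^x+h\sum_j\sigma_j^z$. We allow any positive rates and any Hermitian $H_0$.

Let $K^-$ be the set of input histories $s=(\dots,s_{-1},s_0)$ with entries in $[0,1]$. Its distance is $\sup_{k\ge0}w_k|s_{-k}-u_{-k}|$, where $w_k>0$ and $w_k\to0$. For all such weights, convergence means convergence of each entry, so $K^-$ is compact by the diagonal argument. The *fading memory maps* are the continuous functions $K^-\to\mathbb R$.

The last $n$ inputs act through

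$$
\Phi_n(s)=e^{t\mathcal L(s_0)}e^{t\mathcal L(s_{-1})}\cdots e^{t\mathcal L(s_{-n+1})}.
$$

The reservoir has the *echo state property* (ESP) if

$$
R_t(s)=\lim_{n\to\infty}\Phi_n(s)\rho \tag{3}
$$

exists for every $s$ and does not depend on the state $\rho$. It has the *fading memory property* (FMP) if $R_t$ is also continuous.

As in Refs. [6, 10], we use spatial multiplexing and polynomial readouts. For a set $I\subset(0,\infty)$ of allowed injection times, let $\mathfrak L_I$ be the family of outputs

$$
s\longmapsto p\big(\operatorname{Tr}[O_1R_{t_1}(s)],\dots,\operatorname{Tr}[O_VR_{t_V}(s)]\big), \tag{4}
$$

where $V\ge1$, $t_v\in I$, the $O_v$ are observables and $p$ is a real polynomial. The $V$ copies can share one clock step $\Delta t$, since it suffices to multiply the Hamiltonian and the rates of copy $v$ by $t_v/\Delta t$.

## 3 Universality

**Theorem:** *Let $\mathcal L(a)$, $a\in[0,1]$, be either the CD model (2) or any family of generators such that*

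*(i) each $\mathcal L(a)$ has exactly one stationary state $\omega_a$;*

*(ii) $a\mapsto\mathcal L(a)$ is continuous;*

*(iii) $\omega_a\neq\omega_b$ whenever $a\neq b$.*

*Then the ESP and the FMP hold for every $t>0$. Moreover, let $I\subset(0,\infty)$ be unbounded. For every fading memory map $f$ and every $\epsilon>0$, there is $l\in\mathfrak L_I$ with*

$$
\sup_{s\in K^-}|f(s)-l(s)|<\epsilon .
$$

Taking $I$ to be a half-line of long times gives both statements of Ref. [10]: the universality of the CD model and the general criterion. The CD family considered there also varies $N$, $J_{ij}$, $h$ and $\gamma$. The theorem gives the ESP and the FMP for each such choice, and shows that any one of them, with its rescaled copies, already suffices for approximation.

The readout (4) includes products between different copies. These are implicit in the polynomial algebra of Ref. [10], and the criterion is false without them. Indeed, take $\mathcal L(a)\rho=\operatorname{Tr}[\rho]\operatorname{diag}(a,1-a)-\rho$. Then $R_t(s)$ depends only on $\sum_ke^{-kt}s_{-k}$, so every sum of single-copy outputs solves $\partial_{s_0}\partial_{s_{-2}}f=\partial_{s_{-1}}^2f$. Uniform limits solve this equation in the sense of distributions, whereas $f=s_{-1}^2$ does not.

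## 4 Discussion and Conclusions

The proof is organized around one property of a generator, which we call *overlap*: for no $t>0$ does $e^{t\mathcal L}$ map two states to states with orthogonal ranges. From Ref. [10] we keep the use of the Stone-Weierstrass theorem and the idea of separating histories by long injection times and invertibility. For the CD model, the steps compare as follows.

| Step | Ref. [10] | Here |
|---|---|---|
| Contraction | Quoted uniqueness and relaxation, then a mixing time | One vanishing derivative (Lemma 1) |
| ESP and FMP | Three quoted results and a Lipschitz estimate | One inequality, Eq. (6) |
| Distinct stationary states | Equations for the Pauli coefficients | Lemma 1 again, after a spin flip |
| Separation of histories | A lemma on maximal distances, and disjoint balls | One limit |

The saving over the route of Ref. [12] is that we never show that the evolved states have full rank. A single vector common to their ranges is enough, so neither an irreducibility criterion nor a theorem on positivity improvement is required.

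To our knowledge, the symmetrization in Lemma 2 is new. It never looks at the interactions, which is why $H_0$ is arbitrary. Spectral arguments enter only for the general criterion. That criterion necessarily contains the attractivity theorem of Ref. [13], which is the ESP for constant inputs, and Lemma 3 includes a proof of it by known techniques.

Like the original theorem, ours is qualitative. It bounds neither the number of copies nor the number of measurements needed for a given accuracy.

## A Proof of universality

Sections A.1–A.4 treat the CD model. Outside Lemmas 1 and 2, they use only overlap and conditions (ii) and (iii). Section A.5 then gives the general case.

### A.1 Echo state property

**Lemma 1:** *Let $\mathcal L$ be any generator on $N$ qubits whose jump operators include $\sigma_1^-,\dots,\sigma_N^-$. For every state $\rho$ and every $t>0$, the range of $\rho(t)=e^{t\mathcal L}\rho$ contains the vacuum $|{\downarrow\cdots\downarrow}\rangle$. In particular, $\mathcal L$ has overlap.*

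*Proof:*

Let $v\in\ker\rho(t)$. The nonnegative function $\tau\mapsto\langle v,\rho(\tau)v\rangle$ on $[0,\infty)$ vanishes at the interior point $t$, so its derivative vanishes there. Since $\rho(t)v=0$, Eq. (1) gives

$$
0=\sum_j\gamma_j\,\langle L_j^\dagger v,\ \rho(t)L_j^\dagger v\rangle .
$$

As $\rho(t)\ge0$, each $L_j^\dagger v$ lies in $\ker\rho(t)$. Thus the kernel is invariant under the $L_j^\dagger$, and the range is invariant under the $L_j$.

Take a nonzero vector in the range. For $j=1,\dots,N$ in turn, apply $\sigma_j^-$ unless the result would be zero. These operators commute and square to zero, so all of them annihilate the final vector. It is therefore a nonzero multiple of the vacuum. ∎

We pass from overlap to contraction through the usual Dobrushin coefficient [16]. Two states satisfy $\|\rho-\rho'\|_1\le2$ in trace norm, with equality exactly when their ranges are orthogonal. Overlap, continuity and compactness therefore give

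$$
r_t:=\tfrac12\max_{a,\rho,\rho'}\big\|e^{t\mathcal L(a)}(\rho-\rho')\big\|_1<1\qquad(t>0).
$$

Splitting a traceless Hermitian $X$ into its positive and negative parts writes it as $\frac12\|X\|_1(\rho-\rho')$ for two states. Hence

$$
\|e^{t\mathcal L(a)}X\|_1\le r_t\|X\|_1 . \tag{5}
$$

For $m\ge n$, the state $\Phi_m(s)\rho'$ is the image of some state under $\Phi_n(s)$. Applying Eq. (5) $n$ times, we obtain

$$
\|\Phi_m(s)\rho'-\Phi_n(s)\rho\|_1\le2r_t^{\,n}. \tag{6}
$$

So the limit (3) exists and is independent of $\rho$, which is the ESP.

By Eq. (5) and the contraction principle, $e^{\mathcal L(a)}$ fixes exactly one state $\omega_a$. It also fixes $e^{t\mathcal L(a)}\omega_a$, which must then equal $\omega_a$. Hence $\omega_a$ is the unique stationary state, and

$$
\|e^{t\mathcal L(a)}\rho-\omega_a\|_1\le2r_1^{\lfloor t\rfloor}\qquad\text{for every state }\rho. \tag{7}
$$

Taking a constant family, we see that *any generator with overlap has exactly one stationary state*.

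### A.2 Fading memory

Each map $s\mapsto\Phi_n(s)\rho$ is continuous, and the bound (6) does not depend on $s$. Thus $R_t$ is a uniform limit of continuous maps, and the FMP holds.

### A.3 Input separability

**Lemma 2:** *The CD model satisfies condition (iii).*

*Proof:*

Suppose that $\omega$ is stationary for two inputs $a\ne b$. Subtracting the two equations gives $[S^x,\omega]=0$. So $\omega$ is fixed by the global spin flip

$$
\mathcal FX=e^{i\pi S^x/2}Xe^{-i\pi S^x/2},
$$

an involution that sends each $\sigma_j^z$ to $-\sigma_j^z$. Hence $\omega$ is stationary for

$$
\mathcal G=\mathcal L(a)+\mathcal F\mathcal L(a)\mathcal F .
$$

The maximally mixed state is also stationary for $\mathcal G$, because

$$
\mathcal L(a)\mathbb I=\sum_j\gamma_j[\sigma_j^-,\sigma_j^+]=-\sum_j\gamma_j\sigma_j^z
$$

changes sign under $\mathcal F$. But $\mathcal G$ is a generator whose jump operators include every $\sigma_j^-$. By Lemma 1 it has overlap, and so only one stationary state. Thus $\omega=\mathbb I/2^N$, which contradicts $\mathcal L(a)\mathbb I\ne0$. ∎

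Write $s'=(\dots,s_{-2},s_{-1})$ for the history $s$ without its last input. By Eqs. (3) and (7),

$$
R_t(s)=e^{t\mathcal L(s_0)}R_t(s')\ \longrightarrow\ \omega_{s_0}\qquad(t\to\infty).
$$

Suppose that $R_t(s)=R_t(u)$ for all $t$ in the unbounded set $I$. The limit gives $\omega_{s_0}=\omega_{u_0}$, so $s_0=u_0$ by (iii). Cancelling the invertible linear map $e^{t\mathcal L(s_0)}$ leaves $R_t(s')=R_t(u')$ for all $t\in I$. By induction, $s=u$.

Two different histories are therefore separated by $\operatorname{Tr}[OR_t(\cdot)]$ for some $t\in I$ and some observable $O$.

### A.4 Polynomial algebra and the Stone-Weierstrass theorem

The Stone-Weierstrass theorem states that an algebra of real continuous functions on a compact metric space is uniformly dense among all such functions if it contains the constants and separates points.

By its definition (4), $\mathfrak L_I$ is an algebra containing the constants. Its elements are continuous by Sec. A.2, and they separate the points of $K^-$ by Sec. A.3. This proves the theorem for the CD model.

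### A.5 General master equations

In the general case, (ii) and (iii) are assumed, so it remains to derive overlap from (i). The first step below is the polar decomposition argument of Burgarth and Giovannetti [17]. Taking powers of the unitary factor is a device from quantum Perron-Frobenius theory [18, 19].

**Lemma 3:** *A generator $\mathcal L$ with exactly one stationary state $\omega$ has overlap.*

*Proof:*

Let $\mathcal LX=\lambda X$ with $\operatorname{Re}\lambda\ge0$ and $\|X\|_1=1$. We claim that $X$ is a multiple of $\omega$. Write $X=UP$, with $U$ unitary and $P$ a state. Fix $t>0$, put $\mu=e^{\lambda t}$, and take a Kraus form $e^{t\mathcal L}=\sum_jA_j(\cdot)A_j^\dagger$, with $\sum_jA_j^\dagger A_j=\mathbb I$. Expanding the Hilbert-Schmidt norms gives

$$
\sum_j\big\|(A_jU-\mu UA_j)P^{1/2}\big\|_2^2
=1+|\mu|^2-2\operatorname{Re}\big(\bar\mu\operatorname{Tr}[U^\dagger e^{t\mathcal L}X]\big)
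=1-|\mu|^2\le0 .
$$

Hence

$$
A_jUP=\mu\,UA_jP\qquad\text{for all }j. \tag{8}
$$

Multiplying by $A_j^\dagger$ on the right and summing, we find $\mu UP=\mu U\,e^{t\mathcal L}(P)$. As $t$ is arbitrary, $P$ is stationary, so $P=\omega$. The same reasoning for the eigenvector $X^\dagger=U^\dagger(UPU^\dagger)$ gives $U\omega U^\dagger=\omega$.

Since $U$ commutes with $\omega$, Eq. (8) iterates to $A_jU^n\omega=\mu^nU^nA_j\omega$. Multiplying by $A_j^\dagger$ and summing again gives $e^{t\mathcal L}(U^n\omega)=e^{n\lambda t}U^n\omega$ for all $t>0$, that is,

$$
\mathcal L(U^n\omega)=n\lambda\,U^n\omega\qquad(n\ge0).
$$

The spectrum of $\mathcal L$ is finite, so $\lambda=0$. Now choose a spectral projector $\Pi$ of $U$ with $\Pi\omega\ne0$. It is a polynomial in $U$, so $\Pi\omega$ is positive semidefinite and is annihilated by $\mathcal L$. By uniqueness, $\omega$ is a multiple of $\Pi\omega$. Then $X=U\omega$ is a multiple of $\omega$, as claimed.

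Consequently, all eigenvalues of $\mathcal L$ on the invariant subspace of traceless matrices have negative real part. Every trajectory therefore satisfies $\rho(\tau)-\omega=e^{\tau\mathcal L}(\rho-\omega)\to0$.

Suppose finally that two trajectories $\rho(\tau)$ and $\rho'(\tau)$ have orthogonal ranges at some time $t>0$. Their trace distance cannot increase, so it is maximal throughout $[0,t]$. The analytic function $\rho(\tau)\rho'(\tau)$ thus vanishes on $[0,t]$, and hence identically. But it tends to $\omega^2\ne0$, a contradiction. ∎

This completes the proof of the theorem.

## B Bounded injection times

Long injection times are only a device of the proof. *The theorem also holds if $I$ has an accumulation point in $(0,\infty)$*, and in particular if $I$ is any interval of positive length.

Fix $t>0$ and give the complex traceless matrices the norm $\max_\theta\|e^{i\theta}Z+e^{-i\theta}Z^\dagger\|_1$. By Eq. (5), each $e^{t\mathcal L(a)}$ has operator norm at most $r_t$ on this space. By continuity and compactness, there are $r<1$ and a complex disc around $t$ on which $e^{z\mathcal L(a)}$ has norm at most $r$ for all $a$. These maps preserve the trace. With $z$ in place of $t$, we therefore have

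$$
\Phi_{n+1}(s)\rho-\Phi_n(s)\rho=\Phi_n(s)\big(e^{z\mathcal L(s_{-n})}\rho-\rho\big)=O(r^n)
$$

uniformly on the disc. The limit (3) is holomorphic there, so $t\mapsto R_t(s)$ is real analytic on $(0,\infty)$. If $R_t(s)=R_t(u)$ on $I$, the identity theorem extends this equality to all $t>0$. Sections A.3 and A.4 then apply unchanged.

## References

[1] H. Jaeger, *The "echo state" approach to analysing and training recurrent neural networks*, GMD Report 148 (2001).

[2] W. Maass, T. Natschläger and H. Markram, *Real-time computing without stable states*, Neural Comput. 14, 2531 (2002).

[3] K. Fujii and K. Nakajima, *Harnessing disordered-ensemble quantum dynamics for machine learning*, Phys. Rev. Applied 8, 024030 (2017).

[4] S. Boyd and L. O. Chua, *Fading memory and the problem of approximating nonlinear operators with Volterra series*, IEEE Trans. Circuits Syst. 32, 1150 (1985).

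[5] L. Grigoryeva and J.-P. Ortega, *Echo state networks are universal*, Neural Networks 108, 495 (2018).

[6] J. Chen and H. I. Nurdin, *Learning nonlinear input-output maps with dissipative quantum systems*, arXiv:1901.01653.

[7] J. Chen, H. I. Nurdin and N. Yamamoto, *Temporal information processing on noisy quantum computers*, arXiv:2001.09498.

[8] J. Nokkala et al., *Gaussian states of continuous-variable quantum systems provide universal and versatile reservoir computing*, arXiv:2006.04821.

[9] F. Monzani and E. Prati, *Universality conditions of unified classical and quantum reservoir computing*, arXiv:2401.15067.

[10] A. Sannia, R. Martínez-Peña, M. C. Soriano, G. L. Giorgi and R. Zambrini, *Dissipation as a resource for Quantum Reservoir Computing*, Quantum 8, 1291 (2024), arXiv:2212.12078.

[11] R. Martínez-Peña and J.-P. Ortega, *Quantum reservoir computing in finite dimensions*, arXiv:2212.00396; *Input-dependence in quantum reservoir computing*, arXiv:2412.08322.

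[12] Y. Song, Z. Yang, H. Fan and G. Tanaka, *Harnessing dephasing for quantum reservoir computing with a minimum complexity architecture: applications to nonlinear time-series prediction*, arXiv:2611.26762.

[13] S. G. Schirmer and X. Wang, *Stabilizing open quantum systems by Markovian reservoir engineering*, Phys. Rev. A 81, 062306 (2010), arXiv:0909.1596.

[14] L. H. Wolff, D. Malz and R. Trivedi, *Contractivity of time-dependent driven-dissipative systems*, arXiv:2602.16067.

[15] V. Gorini, A. Kossakowski and E. C. G. Sudarshan, J. Math. Phys. 17, 821 (1976); G. Lindblad, Commun. Math. Phys. 48, 119 (1976).

[16] M. B. Ruskai, *Beyond strong subadditivity? Improved bounds on the contraction of generalized relative entropy*, Rev. Math. Phys. 6, 1147 (1994).

[17] D. Burgarth and V. Giovannetti, *The generalized Lyapunov theorem and its application to quantum channels*, arXiv:quant-ph/0605197.

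[18] D. E. Evans and R. Høegh-Krohn, *Spectral properties of positive maps on C\*-algebras*, J. London Math. Soc. (2) 17, 345 (1978).

[19] D. Burgarth, G. Chiribella, V. Giovannetti, P. Perinotti and K. Yuasa, *Ergodic and mixing quantum channels in finite dimensions*, arXiv:1210.5625.
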